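\documentclass[12pt,onecolumn,draftcls,journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\half}{\tfrac12}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{On the reachability and observability index\\ of path graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divisibility rules describe the sets of nodes from which a Laplacian consensus network on a path is reachable (observable). We ask how many time steps such a set needs, that is, we ask for its reachability (observability) index. For the unweighted path with $n$ nodes, we show that the index of any set of nodes can be computed by repeatedly folding the path. For an observable pair of nodes, the folds combine into a Euclidean-type recursion that gives the exact index after at most $\log_2(2n)$ moves. Two nodes need at least $\lceil n/2\rceil$ steps. On a cycle every observable pair is within one step of this bound, and on a path with generic weights about half of all pairs attain it. We prove that on the unweighted path only $o(n^2)$ pairs have index $n/2+o(n)$. More precisely, all but $o(n^2)$ observable pairs have index $(\frac12+\Phi+o(1))n$, where $\Phi$ is a function of the relative positions of the two nodes that is given by the recursion and is positive almost everywhere.
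\end{abstract}

\section{Introduction}

A network running average consensus can often be steered, or monitored, through very few of its nodes. For the path graph, Parlangeli and Notarstefano \cite{PN} determined exactly which sets of nodes suffice. Their answer is arithmetic. For instance, when the number $n$ of nodes is a power of two, any single node will do.

A single node needs $n$ time steps, since it supplies one input (collects one sample) per step. It is then natural to add a second node in order to save time. Does it halve the time? More generally, how many steps does a given set of nodes need? This number is the reachability (observability) index of the set. The eigenvector test on which \cite{PN} is based says whether the index is finite, but does not give its value.

Three lines of work are related to this question. The first concerns the choice of control and observation nodes. The analysis of \cite{PN} has been extended to grids \cite{NP}, to generalizations of paths \cite{HY}, and to adjacency matrices with arbitrary nonzero weights \cite{Maks}. Graph distances give lower bounds on the dimension of the reachable subspace \cite{YAE}. These results concern the final rank of the reachability matrix. When the weights may be chosen freely, spanning forests give upper bounds on the index \cite{SH}. Dynamical sampling \cite{ACMT} gives algebraic conditions under which samples in time can replace samples in space.

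The second line concerns the vibrating string with point controls, and contains the work closest to ours. Horv\'ath \cite{Hor} studies the least control time of a bounded string forced at two interior points, and reduces it to the rank of certain sparse matrices. Ammari and Sini \cite{AS} treat point sources on the whole line, where there are no boundary reflections, and classify the case of three sources at all times through a circle rotation. We know of no earlier arithmetic formula for the index of a pair of nodes of a path, nor of a description of its typical value.

The third line supplies our methods. The fold used below is a move in the style of Rauzy induction and of the Rips machine for systems of interval isometries \cite{GLP}. Moves of this kind also underlie the fast orbit counting algorithm of \cite{AHT}. It is known in several families of such systems that the induction stops for almost all parameters, the best known exceptional set being the Rauzy gasket; see \cite{DHS} and its references. Combining distortion estimates with a probabilistic argument is also classical \cite{Ker}. The specific difficulty here is that both nodes work for the same time. This confines the parameters to a hyperplane which the induction does not preserve, so a statement about almost all parameters would not apply.

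We obtain three results for the unweighted path. First, for any set of nodes and any number of samples at each of them, a folding procedure computes the exact rank (Theorem~\ref{thm:general}). Second, the index of an observable pair is $\lfloor n/2+\delta\rfloor$, where $\delta$ comes from an explicit recursion of logarithmic length (Theorem~\ref{thm:pair}). The dependence on the nodes is very irregular: for $n=64$, the pair $\{16,49\}$ needs $32$ steps and the pair $\{16,48\}$ needs $47$. Third, and this is the main result, we find the scaling limit of the index of a pair and prove that it exceeds $1/2$ almost everywhere (Theorem~\ref{thm:typical}). Thus a second node almost never halves the time, even approximately.

Section~\ref{sec:prelim} defines the index. Section~\ref{sec:mirrors} turns samples into partial reflections and proves the folding lemma. Section~\ref{sec:main} contains the three theorems and some examples. Two elementary probability estimates are left to the Appendix.

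\paragraph*{Notation}
The vector $e_i$ is the $i$-th standard basis vector, and $\{x\}$ is the fractional part of the real number $x$. For $p_1,\dots,p_m\in\half\integer$, not all zero, $\gcd(p_1,\dots,p_m)$ is the positive generator of $p_1\integer+\dots+p_m\integer$. For $\ell>0$, we write $\|y\|_\ell$ for the distance from $y$ to $2\ell\integer$. The symbols $\PP$ and $\EE$ stand for probability and expectation.

\section{Preliminaries and problem formulation}
\label{sec:prelim}

\subsection{Average consensus on a path and its index}

Let $L$ be the Laplacian of the path with nodes $1,\dots,n$, so that $(Lx)_i=2x_i-x_{i-1}-x_{i+1}$ with the convention $x_0=x_1$, $x_{n+1}=x_n$. Given a set $I_o=\{i_1,\dots,i_m\}$ of control (observation) nodes, put $B=[e_{i_1}|\dots|e_{i_m}]$. For a step size $\theta\neq0$, consider
\[
x(\nu+1)=(I-\theta L)x(\nu)+Bu(\nu),\qquad y(\nu)=B^\top x(\nu).
\]
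The states reachable from the origin in $T$ steps form the image of
\[
\RR_T=[\,B\;|\;LB\;|\;\dots\;|\;L^{T-1}B\,].
\]
With $u=0$, the initial states whose first $T$ outputs vanish form the kernel of $\RR_T^\top$. The \emph{index} $\tau(I_o)$ is the least $T$ with $\rank\RR_T=n$, and is infinite if there is no such $T$. It is the same for reachability and for observability, and we use the language of observability from now on. Clearly $\tau(I_o)\ge\lceil n/m\rceil$.

\subsection{Standard facts on the index}

For any linear system, the increments $\rank\RR_T-\rank\RR_{T-1}$ are nonincreasing in $T$ and at most $m$ \cite{Kai}. For two nodes, one rank therefore determines the index.

\begin{lemma}
\label{lem:onerank}
If the path is observable from a pair $I_o$, then
$\tau(I_o)=\lceil n/2\rceil+\big(n-\rank\RR_{\lceil n/2\rceil}\big)$.
\end{lemma}

\begin{IEEEproof}
This is clear if the rank is $n$. Otherwise one of the first $\lceil n/2\rceil$ increments is less than $2$. All later increments then equal $1$ until the rank reaches $n$.
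\end{IEEEproof}

\begin{remark}[Cycles and generic weights]
\label{rmk:contrast}
The Laplacian of the cycle has $\lfloor n/2\rfloor+1$ distinct eigenvalues. Hence every observable pair of the cycle has index at most $\lfloor n/2\rfloor+1$.

On a path with generic edge weights, every pair with $i\le\lceil n/2\rceil<j$ has index $\lceil n/2\rceil$. The argument follows the forest idea of \cite{SH}. The minors of $\RR_T$ are polynomials in the weights, so one example suffices. Give weight zero to the edge after node $\lceil n/2\rceil$. In each half, deleting the observation node leaves at most two positive definite blocks, and rescaling the weights on one side makes their spectra disjoint. No eigenvector of that half then vanishes at the node, so the half is observed in as many steps as it has nodes.
\end{remark}

\section{Reflection properties of the Laplacian of a path}
\label{sec:mirrors}

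In this section we describe the kernel of $\RR_T^\top$ by the method of images, and show how to shorten the path while keeping track of this kernel.

Place node $i$ at the point $i-\half$. The points of $\Omega=\integer+\half$ are called \emph{sites}, and $\#J$ is the number of sites in an interval $J$. A \emph{mirror} is a point $p\in\half\integer$. A function $z:\Omega\to\real$ is \emph{odd about $p$ within radius $r$} if
\[
z(y)+z(2p-y)=0\qquad\text{for all sites $y$ with }|y-p|<r.
\]
We call this condition the \emph{sensor} $(p,r)$, and we call $(p-r,p+r)$ its \emph{window}. When $r=\infty$ we simply say that $z$ is odd about $p$.

For two mirrors $u<v$, called \emph{walls}, let $V(u,v)$ be the space of functions odd about both. These functions have period $2(v-u)$, and they are parametrized by their values at the sites in $(u,v)$. For a list $\Sigma$ of sensors, $K(u,v;\Sigma)$ is the subspace of $V(u,v)$ satisfying all of them. We will use three immediate facts.
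\begin{itemize}
\item[(F1)] Reflecting a sensor in a wall does not change $K$.
\item[(F2)] A sensor located at a wall imposes no condition.
\item[(F3)] The functions odd about all of $u,u+p_1,\dots,u+p_m$ form $V(u,u+g)$, where $g=\gcd(p_1,\dots,p_m)$, because the two sets of reflections generate the same group. If $g\notin\integer$, this space has dimension $g-\half$.
\end{itemize}

\begin{lemma}[Samples as reflections]
\label{lem:images}
The following statements hold:
\begin{enumerate}
\item the formula $z(i-\half)=(-1)^ix_i$ identifies $\real^n$ with $V(0,n)$, and $(L^kx)_i=0$ for all $0\le k<T$ if and only if $z$ satisfies the sensor $(i-\half,T)$;
\item if $K(u,v;(p,\infty))=0$, then
$\dim K(u,v;(p,r))=\max\{0,\ \#(u,v)-\#[p,p+r)\}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The operator $(Sz)(y)=z(y-1)+z(y+1)$ preserves each space $V(u,v)$. Let $y_0<y_1<\dots$ be the sites in $[p,\infty)$, and let $\phi_k(z)=z(y_k)+z(2p-y_k)$. Then $\phi_k\circ S=\phi_{k+1}+\phi_{k-1}$ for $k\ge1$. Also, $\phi_0\circ S$ equals $2\phi_1$ if $p$ is a site, and $\phi_1+\phi_0$ otherwise. Hence $\phi_0,\dots,\phi_{T-1}$ have the same span as $\phi_0,\phi_0\circ S,\dots,\phi_0\circ S^{T-1}$.

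Statement (i) follows because $L$ corresponds to $2I+S$. In (ii), the rank of the functionals $\phi_0\circ S^k$ grows by one at each step until it equals $\dim V(u,v)$.
\end{IEEEproof}

By (i) and (F3), the path is observable from $I_o$ exactly when
\[
\gcd(n,2i_1-1,\dots,2i_m-1)=1,
\]
which is the divisibility rule of \cite{PN}. The next lemma deals with finite radii. It says that the sensor whose window reaches farthest can trade places with a wall.

\begin{lemma}[Folding]
\label{lem:fold}
Let $u<v$ be walls, and let $(p,r)$ be a sensor with $p>u$ and $0\le r<\infty$. Put $\lambda=p+r$ and $J=(2u-\lambda,\lambda)$. Suppose that the windows of all sensors in $\Sigma$ lie in $J$.
\begin{enumerate}
\item If $\lambda\ge v$, then $K(u,v;(p,r),\Sigma)\cong K(u,p;(v,\lambda-v),\Sigma)$.
\item If $\lambda<v$, then $\dim K(u,v;(p,r),\Sigma)=\#[\lambda,v)+\dim K(u,p;\Sigma)$.
\end{enumerate}
\end{lemma}

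\begin{IEEEproof}
Let $q\in(u,\lambda]$ be a mirror. Consider the functions on $J\cap\Omega$ that are odd about $u$, and odd about $q$ within radius $\lambda-q$. Such a function is determined by its values in $(u,q)$, because each site $y\in(q,\lambda)$ is tied to $2q-y$, which is strictly closer to $u$. Restriction to $J$ is therefore a bijection from $V(u,q)$ onto this space.

In case (i), apply this with $q=v$ and with $q=p$. Both sides become the space of functions on $J\cap\Omega$ that are odd about $u$ and satisfy $(p,\lambda-p)$, $(v,\lambda-v)$ and $\Sigma$.

In case (ii), an element of $V(u,v)$ amounts to arbitrary values on $[\lambda,v)$ together with a function on $J\cap\Omega$ that is odd about $u$. The sensors involve only the latter, and we conclude by taking $q=p$.
\end{IEEEproof}

\section{Reachability and observability index of path graphs}
\label{sec:main}

\subsection{Arbitrary sets of nodes}

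Suppose that node $i_j$ collects $T_j$ samples. Start with $v=n$, $D=0$ and the sensors $(i_j-\half,T_j)$, and repeat the following round.
\begin{itemize}
\item[1.] Replace each sensor position $p$ by $\|p\|_v$, and discard the sensors at $0$ or $v$. If none is left, return $D+\#(0,v)$.
\item[2.] Choose a sensor $(p,r)$ with the largest $\lambda=p+r$. If $\lambda\ge v$, replace it by $(v,\lambda-v)$. Otherwise discard it and add $\#[\lambda,v)$ to $D$. In both cases, then set $v=p$.
\end{itemize}

\begin{theorem}[Rank by folding]
\label{thm:general}
The procedure ends within $2n$ rounds and returns
\[
n-\rank\{L^ke_{i_j}\;:\;1\le j\le m,\ 0\le k<T_j\}.
\]
In particular, $\tau(I_o)$ is the least $T$ for which it returns $0$ when all $T_j$ equal $T$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:images}(i), the stated number is the initial value of $D+\dim K(0,v;\Sigma)$. Step 1 preserves this quantity by (F1) and (F2). After step 1 all positions lie in $(0,v)$, so all windows lie in $(-\lambda,\lambda)$. Step 2 then preserves the quantity by Lemma~\ref{lem:fold}. Finally, $v$ remains positive and drops by at least $\half$ in each step 2.
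\end{IEEEproof}

\subsection{Pairs of nodes}

For a pair, Lemma~\ref{lem:onerank} tells us to use two sensors of radius $n/2$. The radii add up to the length of the path, and a fold of type (i) preserves this property. Accordingly, a \emph{configuration} is a real vector $X=(\ell,a,c,t)$ with
\[
\ell>0,\qquad 0\le a\le c,\qquad a+c\le\ell,\qquad 0\le t\le\ell .
\]
We always write
\[
s=\ell-t,\qquad \sigma=a+c,\qquad d=c-a,\qquad b=\ell-\sigma .
\]
The configuration stands for walls $0,\ell$ and sensors $(a,s)$, $(\ell-c,t)$, with positions measured from one of the walls. Thus $a$ and $c$ are the distances of the sensors from the two ends, and $d$ measures the asymmetry.

Any two sensors $(y_1,r_1)$, $(y_2,r_2)$ with $r_1+r_2=\ell$ can be brought to this form. Replace each $y_i$ by $\|y_i\|_\ell$, and relabel the sensors so that $y_1\le y_2$, breaking a tie arbitrarily. Then set
\[
[\ell;(y_1,r_1),(y_2,r_2)]=
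\begin{cases}
(\ell,\ y_1,\ \ell-y_2,\ r_2)&\text{if }y_1+y_2\le\ell,\\
(\ell,\ \ell-y_2,\ y_1,\ r_1)&\text{otherwise.}
\end{cases}
\]
This \emph{reduction} uses only (F1) and, in the second case, a reversal of the path. In terms of the original positions, the resulting values $d\le\sigma$ are the two numbers
\begin{equation}
\|y_1+y_2-\ell\|_\ell\quad\text{and}\quad\|y_1-y_2-\ell\|_\ell .
\label{eq:reduce}
\end{equation}
Indeed, this holds for $y_1=a$, $y_2=\ell-c$, and none of the operations used changes the unordered pair \eqref{eq:reduce}.

We now define a recursion on configurations. When $a>0$, put
\[
h=\lceil\ell/c\rceil-1,\qquad k=\min\{\lfloor t/c\rfloor,h\},\qquad N=\ell-kc,\qquad r=t-kc .
\]
There are two stopping rules and two moves.
\begin{itemize}
\item[(S0)] If $a=0$, stop.
\item[(S1)] If $a>0$, $k<h$ and $r>a$, stop and put $e=\min\{r-a,\ c-r\}>0$.
\item[(M1)] If $a>0$, $k<h$ and $r\le a$, pass to $X'=[a;(N,a-r),(N-c,r)]$.
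\item[(M2)] If $a>0$ and $k=h$, pass to $X'=[N;(a,s),(N-c,r)]$.
\end{itemize}
When $a>0$ we have $h\ge1$ and $0<\ell-hc\le c$. From this and \eqref{eq:reduce}, both moves satisfy
\begin{equation}
\ell'\le\min\{c,\ \ell/2\},\qquad d'\le d .
\label{eq:shrink}
\end{equation}

\begin{theorem}[Index of a pair]
\label{thm:pair}
Let $i\ne j$ be nodes of the path with $\gcd(n,2i-1,2j-1)=1$. The recursion started at
\[
[\,n;\ (i-\half,\,n/2),\ (j-\half,\,n/2)\,]
\]
stops after at most $\log_2(2n)$ moves, and
\[
\tau(\{i,j\})=\Big\lfloor\frac n2+\delta\Big\rfloor,\qquad
\delta=\begin{cases}\max\{s,\half\}&\text{if it stops by (S0)},\\ e+\gcd(a,N-c)&\text{if it stops by (S1)},\end{cases}
\]
where $\delta$ is evaluated at the last configuration.
\end{theorem}

\begin{IEEEproof}
All entries lie in $\half\integer$, so the bound on the number of moves follows from \eqref{eq:shrink}. By Lemmas~\ref{lem:onerank} and \ref{lem:images}, $\tau=\lceil n/2\rceil+\dim K$, where $K$ belongs to the initial configuration.

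\emph{The moves preserve $\dim K$.} Let $a>0$ and $0\le\nu<k$. Suppose that the walls are $0$ and $\ell-\nu c$, and that the sensors are $(a,s)$ and $(\ell-(\nu+1)c,\,t-\nu c)$. The second sensor has positive position, and its window ends at $\lambda=\ell+t-(2\nu+1)c$. Since $t\ge(\nu+1)c$ and $a\le c$, we have $\lambda\ge\ell-\nu c$ and $\lambda\ge a+s$. Lemma~\ref{lem:fold}(i) and (F1) then give the same arrangement with $\nu+1$ in place of $\nu$.

After $k$ folds, the walls are $0,N$ and the sensors are $(a,s)$ and $(N-c,r)$, with $s=N-r$. If $k=h$, this is (M2). If $k<h$, then $N-c>0$ and $r<c$, and the two windows end at
\[
\lambda_1=N+a-r,\qquad\lambda_2=N-c+r<N .
\]
If moreover $r\le a$, one further fold, at the first sensor, gives (M1).

\emph{Three invariants.} The operations used so far only permute the four mirrors (two walls and two sensor positions), or reflect one of them in another. Hence exactly two of the four mirrors are sites. The four reflections always generate the same group, so by observability only the zero function is odd about all four mirrors. Finally, the endpoints of the windows keep their class modulo $1$: they are sites if $n$ is even, and are not sites if $n$ is odd.

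\emph{Stop by (S1).} Here $\max\{\lambda_1,\lambda_2\}=N-e$, and Lemma~\ref{lem:fold}(ii) applies. By the third invariant,
\[
\lceil n/2\rceil+\#[N-e,N)=\lceil n/2+e\rceil .
\]
There remain either walls $0,a$ and a sensor of radius $r>a$, or walls $0,N-c$ and a sensor of radius $s>N-c$. In both cases the window is longer than a period, so the radius may be taken infinite. The remaining space thus consists of the functions odd about $0$, $a$ and $N-c$. These three mirrors include a site and a non-site, so $g=\gcd(a,N-c)\notin\integer$. By (F3),
\[
\tau=\lceil n/2+e\rceil+g-\half=\lfloor n/2+e+g\rfloor .
\]

\emph{Stop by (S0).} One sensor lies on a wall. By the first invariant, exactly one of the walls is a site, so $\dim V=\ell-\half$. By the second, Lemma~\ref{lem:images}(ii) applies to the other sensor $(p,t)$. By the third, $\lceil n/2\rceil-\#[p,p+t)=\lceil n/2-t\rceil$. Therefore
\[
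\tau=\max\big\{\lceil n/2\rceil,\ \lceil n/2+s-\half\rceil\big\}=\big\lfloor n/2+\max\{s,\half\}\big\rfloor .
\]
\end{IEEEproof}

\begin{corollary}[Symmetric pairs]
Every observable pair $\{i,n+1-i\}$ of distinct nodes has index $\lceil n/2\rceil$.
\end{corollary}

\begin{IEEEproof}
We have $d=0$ throughout, so (S1) never applies. At the end $a=c=0$, so both sensors lie on walls. Observability forces $\ell=\half$, and hence $\delta=\half$.
\end{IEEEproof}

As an example take $n=64$, so that each node alone observes the path in $64$ steps. The pair $\{16,49\}$ is symmetric and has index $32$. The pair $\{16,48\}$ starts at $(64,15.5,16.5,32)$ and passes by (M1) to $(15.5,0,1,0)$. Thus $\delta=15.5$ and the index is $47$. The pair $\{4,44\}$ starts at $(64,3.5,20.5,32)$ and stops at once by (S1), with $\delta=8.5$ and index $40$.

\subsection{Typical pairs of nodes}

A stop by (S1) with strict inequalities along the way persists when the nodes move slightly, and costs a number of steps proportional to $n$. We will show that this is what happens for almost all positions of the two nodes. To this end we run the recursion on real configurations. It commutes with scaling. When $\ell=1$, the point $(\sigma,d)$ lies in the triangle
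\[
\Delta=\{0\le d\le\sigma\le1\},
\]
whose sides are $d=0$, $a=0$ and $b=0$.

We first invert the moves. Put $w=2N-\sigma$ for (M1) and $w=\sigma$ for (M2), and scale so that $\ell'=1$. By \eqref{eq:reduce}, $d'$ is the smaller and $\sigma'$ the larger of $\|w\|_1$ and $\|d\|_1$. Also, $t'$ equals $r$ or $1-r$. For a fixed move and a fixed $k$, the configuration $X$ is recovered from $t=r+kc$ and
\begin{equation}
\begin{aligned}
\text{(M1):}\quad&a=1,&&c=1+d,&&\ell=\half(w+d)+1+kc,\\
\text{(M2):}\quad&a=\half(w-d),&&c=\half(w+d),&&\ell=1+kc .
\end{aligned}
\label{eq:inverse}
\end{equation}
Up to boundary points, the conditions for $X$ to be a configuration following this move with this $k$ are $0\le r\le1$, $d\ge0$, $w-d\ge0$ and
\begin{equation}
\begin{aligned}
\text{(M1):}\quad& w-d\ge2\ \text{ if }k=0,\\
\text{(M2):}\quad& w+d\ge2,\ \text{ and also }w-d\le2\ \text{ if }k=1 .
\end{aligned}
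\label{eq:domain}
\end{equation}

The lines $w\in\integer$, $d\in\integer$, $w\pm d\in2\integer$ cut the plane into triangular \emph{tiles}, and each of the above domains of $(w,d)$ is a union of tiles. The map $(w,d)\mapsto(\sigma',d')$ takes each tile onto $\Delta$, isometrically for the maximum norm. The choice between $t'=r$ and $t'=1-r$ is constant inside a tile.

A \emph{branch} is a choice of move, of $k$ and of a tile in the domain. Each branch is thus a linear bijection onto the set of \emph{all} configurations. It acts on $(\ell,a,c)$ by an integer matrix of determinant $\pm1$, and $t'$ is $\pm t$ plus an integer combination of $\ell,a,c$.

\begin{lemma}[Bounded distortion]
\label{lem:distortion}
For any composition of branches, write the initial length as a linear form $Q$ in the final $(\ell,\sigma,d)$. Then $\max_\Delta Q\le3\min_\Delta Q$.
\end{lemma}

\begin{IEEEproof}
For an affine function $F$ on the plane, let $|\nabla F|$ be the sum of the absolute values of its partial derivatives. Let $R=\Delta+[-\half,\half]^2$. Then $F\ge0$ on $R$ if and only if $|\nabla F|\le2\min_\Delta F$. The cone over the pentagon $R$ is given by the inequalities $\ell+2f\ge0$, where $f$ runs through $a,d,\sigma,b,\ell-d$.

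We claim that each inverse branch maps this cone into itself. By \eqref{eq:inverse} and \eqref{eq:domain}, on any tile we have $\ell\ge\max\{2,k+1\}$ and $|\nabla\ell|\le k+1$. The gradients of $a,d,\sigma$ have norm at most $1$. Those of $b$ and $\ell-d$ have norm at most $\max\{1,k\}$, while $\ell-d\ge b\ge\max\{0,k-1\}$. Thus $|\nabla f|\le1+\min f$ in all five cases, and
\[
|\nabla(\ell+2f)|\le\min\ell+2+2\min f\le2\min(\ell+2f).
\]
This proves the claim. It follows that $Q\ge0$ on $R$, so $|\nabla Q|\le2\min_\Delta Q$. Since $\Delta$ has diameter $1$ in the maximum norm, the lemma follows.
\end{IEEEproof}

Call a configuration \emph{generic} if $\ell,a,c$ are rationally independent and $t\notin\ell\integer+a\integer+c\integer$. The moves preserve this property, and generic configurations meet neither ties nor (S0). A \emph{survivor} is a generic configuration on which the recursion never stops.

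The initial configurations satisfy $t=\ell/2$. The moves do not preserve this equation, so we consider a family that contains all its images. A \emph{slice} is a polygon of positive area of the form
\[
\Gamma=\{X:\ \ell=1,\ t=\alpha+\beta c+\gamma d\},\qquad(\alpha,\beta,\gamma)\in\half\integer^3\setminus\integer^3 .
\]
It is the graph of $t$ over the part of $\Delta$ where $0\le t\le1$. We give it the uniform probability, for which almost every point is generic, and we let $H(\Gamma)$ be the probability of its survivors. On every slice,
\begin{equation}
\max t\ge\tfrac14,\qquad\max s\ge\tfrac14 .
\label{eq:quarter}
\end{equation}
Indeed, each maximum is positive. It either equals $1$ or is attained over a vertex of $\Delta$, where $t\in\frac14\integer$.

A \emph{cell of order $j$} in a slice is a convex polygon of positive area formed by the points that follow $j$ prescribed branches. On it, the entries $\ell_j,c_j,d_j,s_j$ of the $j$-th configuration, taken without rescaling, are nonnegative affine functions. Lemma~\ref{lem:distortion} gives $\max\ell_j\le3\min\ell_j$. The $j$ branches, followed by division by $\ell_j$, map the cell $U$ projectively onto a whole slice $\Gamma_U$. The inverse map has Jacobian proportional to $Q^{-3}$, so
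\begin{equation}
\tfrac1{27}\big(1-H(\Gamma_U)\big)\le\PP(\text{not a survivor}\mid U)\le27\big(1-H(\Gamma_U)\big).
\label{eq:transfer}
\end{equation}

\begin{lemma}[A parity obstruction]
\label{lem:parity}
A configuration with $\ell,a,c\in\integer$, $d$ odd and $t\notin\integer$ is not a limit of survivors. Consequently, $H(\Gamma)<1$ for every slice $\Gamma$.
\end{lemma}

\begin{IEEEproof}
Take a counterexample $X$ with least $\ell$, and survivors tending to it. Since $c\ge1$, their values of $k$ are bounded, and we may assume that they share the move and $k$. In the limit, $\ell'$ is an integer and $r\in[0,\ell']$ is not, so $\ell'\ge1$. Only finitely many tiles can then occur, and we may assume that the survivors share a branch.

The image $X'$ of $X$ under this branch is again a limit of survivors. It has integer $\ell',a',c'$ and $t'\notin\integer$. One of $d',\sigma'$ is congruent to $\pm d$ modulo $2\ell'$, and $\sigma'-d'=2a'$, so $d'$ is odd. As $\ell'\le\ell/2$, this contradicts minimality.

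For the second claim, note that $d$ and $2\alpha\ell+2\beta c+2\gamma d$ are nonzero linear forms in $(\ell,c,d)$ modulo $2$. They are therefore both odd on some class of $\integer^3$ modulo $2$, and every nonempty open cone meets that class. So some point of $\Gamma$ has a neighborhood without survivors.
\end{IEEEproof}

There are infinitely many slices, so this does not bound $H$ away from $1$. The next lemma shows that $H$ can approach $1$ only on slices that are nearly symmetric. A bar denotes the maximum over the slice.

\begin{lemma}
\label{lem:thin}
Along any sequence of slices $\Gamma_i$ with $H(\Gamma_i)\to1$, we have $\bar d/\bar c\to0$.
\end{lemma}

\begin{IEEEproof}
It suffices to prove the claim for a subsequence. By Lemma~\ref{lem:parity}, the coefficient vectors $(\alpha,\beta,\gamma)$ tend to infinity. Let $t_i$ be the affine function defining $\Gamma_i$. We may assume that $\Gamma_i$ converges in the Hausdorff metric to a convex set $\Gamma_\infty\subset\Delta\times[0,1]$, with projection $\Pi\subset\Delta$.

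Every point of $\Gamma_\infty$ is a limit of survivors. Indeed, shrinking $\Gamma_i$ by a factor $\varepsilon$ about one of its points gives a subset of probability $\varepsilon^2$, and this contains survivors for large $i$.

\emph{Step 1: $\Pi$ lies in the side $d=0$.} The gradient of $t_i$ tends to infinity. Hence, if $\Pi$ contained an interior point of $\Delta$, then $\Gamma_\infty$ would contain the whole vertical segment $0\le t\le1$ over it. This is impossible, because all configurations with $0<a<t<c$ stop at once. So $\Pi$ lies in a side of $\Delta$.

We may assume that $t_i$ tends to $+\infty$ or to $-\infty$ at some vertex of $\Delta$. Suppose it is $+\infty$; the other case is the same with $s$ in place of $t$. A displacement of size $o(1)$ towards that vertex raises $t_i$ to any value up to $1$. Thus $\Gamma_\infty$ contains, with each of its points, the vertical segment from that point up to $t=1$. By \eqref{eq:quarter} it has a point with $t\le\frac34$. By convexity, it contains a vertical segment of positive length over every point of the relative interior of $\Pi$.

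By Lemma~\ref{lem:parity}, no point of this relative interior is proportional to an integer triple $(\ell,a,c)$ with $d$ odd. Such points are dense in the sides $a=0$ and $b=0$, and they include the common vertex $(\ell,a,c)=(1,0,1)$ of these sides. So $\Pi$ is neither that vertex nor a segment of positive length in one of those sides. Finally, each $\Gamma_i$ contains a level segment of $t_i$ joining two different sides of $\Delta$. Hence $\Pi$ can be a single point only if it is a vertex. This completes Step 1.

We now have $\bar d\to0$, which proves the lemma unless $\bar c\to0$. Assume from now on that $\bar c\to0$.

\emph{Step 2: polar coordinates.} Put $\omega=d/c\in[0,1]$, so that the area element is proportional to $c\,\mathrm dc\,\mathrm d\omega$. Put also
\[
g=t/c=\alpha/c+\beta+\gamma\omega .
\]
If $s>c$, then $k<h$ and $r=\{g\}c$. Such a configuration stops at once if $\{g\}>a/c=1-\omega$. By \eqref{eq:quarter} and Appendix~\ref{app:convex}, $\PP(s\le c)\le8\bar c$. Since $H(\Gamma_i)\to1$, we get
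\begin{equation}
\PP\big(\{g\}>1-\omega\big)\to0 .
\label{eq:nostop}
\end{equation}
Appendix~\ref{app:convex} also gives $\PP(d\ge\bar d/4)\ge\half$, so $\EE\,\omega\ge\bar d/(8\bar c)$. It is thus enough to prove that $\EE\,\omega\to0$. After passing to a subsequence, there are three cases.

\emph{Case $\alpha\ne0$.} For fixed $\omega$, the variable $c$ ranges over an interval $[c_-,c_+]$. The variable $x=|\alpha|/c$ has density proportional to $x^{-3}$, it satisfies $x\ge1/(2\bar c)$, and $g=\pm x+\text{const}$. If $c_-=0$, the range of $x$ is infinite. Otherwise, since $c\ge\half$ on the side $b=0$, for almost every $\omega$ one end of the interval lies on $t=0$ and the other on $t=1$. The range of $x$ then has length at least $1/\bar c$. By Appendix~\ref{app:equi}, the probability in \eqref{eq:nostop} is $\EE\,\omega+O(\bar c)$, as required.

In the other two cases $\alpha=0$, so $g=\beta+\gamma\omega$ and $t=cg$. A ray with $g\ge0$ stays in the slice from $c=0$ until $cg=1$ or $b=0$. Since $\bar c<\half$, it has $g\ge1/\bar c$. By continuity, $g\ge1/\bar c$ for all $\omega\in[0,1]$, and $\omega$ has density proportional to $g^{-2}$.

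\emph{Case $\alpha=0$, $|\gamma|\to\infty$.} Now $g$ has density proportional to $g^{-2}$ on an interval of length $|\gamma|$. For each $\varepsilon\in(0,1)$, Appendix~\ref{app:equi} gives
\[
\PP\big(\omega>\varepsilon,\ \{g\}>1-\varepsilon\big)=\varepsilon\,\PP(\omega>\varepsilon)+o(1).
\]
The left side tends to zero by \eqref{eq:nostop}. Hence $\EE\,\omega\to0$.

\emph{Case $\alpha=0$, with $\gamma$ and $\{\beta\}$ constant.} We show that this case cannot occur. The law of $\omega$ tends to the uniform law. Fix an interval $W\subset(0,\half)$ on which $\{g\}=\beta_0+\gamma\omega$, with $\beta_0$ independent of $i$. A generic point with $\omega\in W$ and $s>c$ either stops or follows (M1). In the latter case $d<a=\ell'$, so $d$ equals $d'$ or $\sigma'$, and $r=\beta_0\ell'+(\beta_0+\gamma)d$. Its cell of order one is therefore mapped onto one of at most four slices, which do not depend on $i$. By Lemma~\ref{lem:parity} and \eqref{eq:transfer}, a fixed fraction of each such cell does not survive. Since $\PP(\omega\in W,\ s>c)$ is bounded below, this contradicts $H(\Gamma_i)\to1$.
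\end{IEEEproof}

Fix $\varepsilon_0=10^{-5}$, and call a cell $U$ \emph{thin} if $\max d\le\varepsilon_0\max c$ on $\Gamma_U$. It remains to show that a typical point cannot stay in thin cells forever. The reason is that, among thin cells, the asymmetry $d$ can change only through an abrupt drop in length.

\begin{lemma}
\label{lem:persist}
Let $U'\subset U$ be cells of orders $j+1$ and $j$, with $U'$ thin. Then either $d_{j+1}=d_j$ on $U'$, or $\ell_{j+1}\le9\max_Ud_j$ on $U'$.
\end{lemma}

\begin{IEEEproof}
Consider the tile of the last branch. If it lies in $d\ge1$, then $\ell_{j+1}\le d_j$. Otherwise it lies in $0\le d\le1$. Then either $d'=d$ on it, or it is one of the two halves of a triangle
\[
\Theta=\{|w-2q|\le d\le1\},\qquad q\in\integer,
\]
on which $\sigma'=d$ and $d'=|w-2q|$. Assume the latter. None of the domains \eqref{eq:domain} is bounded by a line $w=\text{const}$, so the other half of $\Theta$ is a branch with the same move and the same $k$. The equation of $\Gamma_U$ makes $r$ an affine function of $(w,d)$, and every point of $Y=\Theta\cap\{0\le r\le1\}$ corresponds to a point of $U$.

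Suppose that $Y$ meets the top side $d=1$ of $\Theta$. At the corresponding point of $U$ we have $\ell_{j+1}=d_j$. By Lemma~\ref{lem:distortion}, applied to each half of $\Theta$, the length $\ell_{j+1}$ varies by a factor at most $9$ over $Y$. The claim follows.

Suppose that $Y$ misses the top side. Then $r>1$ on that side, or $r<0$ on it. Accordingly, the line $r=1$ or the line $r=0$ joins two points $(2q-h_1,h_1)$ and $(2q+h_2,h_2)$ of $Y$, with $h_1,h_2>0$, and $Y$ lies below this line. The line crosses $w=2q$ at height
\[
\frac{2h_1h_2}{h_1+h_2}\le2\min\{h_1,h_2\}.
\]
On the half of $Y$ that contains the point of height $h_\nu$, we thus have $\max d'\ge h_\nu$ and $c'\le\sigma'\le2h_\nu$. This contradicts the thinness of $U'$.
\end{IEEEproof}

\begin{proposition}[Almost sure termination]
\label{prop:null}
Every slice $\Gamma$ has $H(\Gamma)=0$.
\end{proposition}

\begin{IEEEproof}
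Suppose that $H(\Gamma)>0$. We apply L\'evy's zero--one law to the filtration generated by the cells. For almost every survivor, the conditional probability of survival in its cell of order $j$ tends to $1$. By \eqref{eq:transfer} and Lemma~\ref{lem:thin}, its cells are eventually thin. So, for some $j_0$, the set $G$ of survivors whose cells of order at least $j_0$ are all thin has positive probability. By the same law, there is a cell $U$ of order at least $j_0$ with $\PP(G\mid U)\ge\frac34$.

From now on we condition on $U$, and renumber so that $U$ has order $0$. For a given point, $\bar f_j$ denotes the maximum of $f_j$ over its cell of order $j$. Put $D=\bar d_0>0$. By Appendix~\ref{app:convex}, the event $G'=G\cap\{d_0\ge D/8\}$ has probability at least $\half$.

Take a point of $G'$. Since $d_j\le\ell_j\to0$, there is a first $j$ with $d_{j+1}\ne d_j$. For this $j$ we have $D/8\le\bar d_j\le D$, by \eqref{eq:shrink}. Thinness and Lemma~\ref{lem:distortion} give $\bar d_j\le3\varepsilon_0\bar c_j$. Lemma~\ref{lem:persist} gives $\ell_{j+1}\le9D$. If the move is (M1), then $c_j=\ell_{j+1}+d_j\le10D$. If it is (M2), then $s_j\le\ell_{j+1}\le9D$. Hence every point of $G'$ has an index $j$ with
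\begin{equation}
\bar c_j\ge\frac{D}{24\varepsilon_0}\qquad\text{and}\qquad\min\{c_j,s_j\}\le10D .
\label{eq:drop}
\end{equation}

We now show that \eqref{eq:drop} is unlikely. Its first condition depends only on the cell of order $j$. By \eqref{eq:quarter} and Lemma~\ref{lem:distortion}, $\bar s_j\ge\bar\ell_j/12\ge\bar c_j/12$. So by Appendix~\ref{app:convex}, within that cell the second condition has probability at most
\[
\frac{20D}{\bar c_j}+\frac{20D}{\bar s_j}\le\frac{260D}{\bar c_j}.
\]
By \eqref{eq:shrink}, $c_{j+2}\le\ell_{j+2}\le\ell_{j+1}/2\le c_j/2$, and so $\bar c_{j+2}\le\bar c_j/2$. For each point, sum over those of its cells that satisfy the first condition. The even and the odd orders each give a geometric series, and therefore
\[
\half\le\PP(G')\le\EE\sum_{j:\ \bar c_j\ge D/(24\varepsilon_0)}\frac{260D}{\bar c_j}\le4\cdot260\cdot24\,\varepsilon_0<\tfrac14 .
\]
This is a contradiction.
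\end{IEEEproof}

We can now return to the network. For $\xi\in[0,1]^2$, run the recursion from $[1;(\xi_1,\half),(\xi_2,\half)]$. Put $\Phi(\xi)=e$ if it stops by (S1), and $\Phi(\xi)=0$ otherwise.

\begin{theorem}[Index of a typical pair]
\label{thm:typical}
For the unweighted path with $n$ nodes, the following statements hold:
\begin{enumerate}
\item $\Phi$ is positive, continuous and locally piecewise affine on an open subset of $[0,1]^2$ of full Lebesgue measure;
\item for each $\varepsilon>0$, all but $o(n^2)$ of the observable pairs $\{i,j\}$ satisfy
\[
\left|\frac{\tau(\{i,j\})}{n}-\frac12-\Phi\Big(\frac{2i-1}{2n},\frac{2j-1}{2n}\Big)\right|<\varepsilon ;
\]
\item for each $\eta>0$ there is an $\varepsilon>0$ such that, for all large $n$, at most $\eta n^2$ pairs have $\tau(\{i,j\})\le(\half+\varepsilon)n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The diagonals cut the square into four triangles, and the reduction maps each of them affinely onto the slice $t=\half$. By Proposition~\ref{prop:null}, for almost every $\xi$ the recursion stops by (S1), with all inequalities along the way strict. Hence countably many open polygons cover almost all of the square, such that on each of them the branches and the final $k$ are fixed. On such a polygon, $\Phi$ is the minimum of two positive affine functions. This proves (i).

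To prove (ii), fix one of these polygons. Let $a(\xi)$ and $p(\xi)$ be the final values of $a$ and $N-c$. They are linearly independent affine functions with values in $(0,1]$. If $\xi=(\frac{2i-1}{2n},\frac{2j-1}{2n})$ lies in the polygon and the pair is observable, Theorem~\ref{thm:pair} gives
\[
\tau=\big\lfloor n/2+n\Phi(\xi)+\gcd\big(na(\xi),np(\xi)\big)\big\rfloor .
\]
If the $\gcd$ is at least $\varepsilon n$, then $a(\xi)/p(\xi)$ is a ratio of two positive integers not exceeding $1/\varepsilon$. This confines $\xi$ to finitely many lines, which account for $O(n)$ pairs. Finitely many polygons cover all but an arbitrarily small area, so (ii) follows.

For (iii), use (i) to choose finitely many disjoint compact polygons, of total area greater than $1-\eta$, on which $\Phi$ is continuous and positive. Take $\varepsilon$ with $\Phi\ge2\varepsilon$ on them and apply (ii). Unobservable pairs have infinite index and do not contribute.
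\end{IEEEproof}

\begin{remark}[Observable pairs and fast pairs]
Observability is not the obstruction. By the Chinese remainder theorem, the proportion of $(i,j)\in\{1,\dots,n\}^2$ with $\gcd(n,2i-1,2j-1)=1$ is $\prod(1-p^{-2})$, taken over the odd primes $p$ dividing $n$. This always exceeds $8/\pi^2$. Nevertheless, by Theorem~\ref{thm:typical}, the proportion of pairs with index $n/2+o(n)$ tends to zero. By Remark~\ref{rmk:contrast}, this conclusion fails if the weights are perturbed generically, or if the path is closed into a cycle of prime length.
\end{remark}

\section{Conclusions}

We have computed the number of steps needed to control or observe an unweighted path from a given set of nodes, by treating samples as partial reflections and folding the path. For two nodes this yields an exact formula through a Euclidean-type recursion. It also shows that only a vanishing proportion of pairs have index $n/2+o(n)$.

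The proof gives no rate for this proportion. For three or more nodes, Theorem~\ref{thm:general} computes the index, but we do not know its typical value. The corresponding question for three or more nodes on a cycle is also left open.

\appendix

\subsection{Affine functions on convex polygons}
\label{app:convex}

Let $f\ge0$ be affine on a convex polygon with the uniform probability, and let $\bar f>0$ be its maximum. Then, for all $\varepsilon>0$,
\[
\PP(f\le\varepsilon\bar f)\le2\varepsilon .
\]
For $\varepsilon<1$, shrink the polygon by the factor $1-\varepsilon$ about a point where $f=\bar f$. The image has probability $(1-\varepsilon)^2$, and $f>\varepsilon\bar f$ in its interior.

\subsection{Distribution modulo one}
\label{app:equi}

Let $x$ have density $\rho$ proportional to $x^{-2}$ or $x^{-3}$ on $[A,A+\Lambda]$, where $A>0$ and $0<\Lambda\le\infty$. Put $\mu=\min\{A,\Lambda\}$. Then, for every interval $J$ and every arc $F\subset\real/\integer$ of length $|F|$,
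\[
\big|\,\PP(x\in J,\ x\bmod1\in F)-|F|\,\PP(x\in J)\,\big|\le16/\mu .
\]
Indeed, $\rho\ge\rho(A)/8$ on $[A,A+\mu]$, so $\rho(A)\le8/\mu$. The function $\rho_J$, equal to $\rho$ on $J$ and to zero elsewhere, therefore has total variation at most $16/\mu$. For every $y$, the sum $\sum_{k\in\integer}\rho_J(y+k)$ differs from $\int\rho_J$ by at most this variation. Integrating over $y\in F$ gives the estimate.

\end{document}
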